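# Limits for Estimating the Transformation Function in Heteroscedastic Transformation Models with Small Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fully nonparametric model $h(Y)=g(X)+\tau\sigma(X)\varepsilon$ is studied for small, known noise levels $\tau$. The components are assumed to be very smooth, $g$ to increase in one regressor, and $\sigma$ not to be affine in $g$. It is shown that less noise makes $h$ harder to estimate. On an interval inside the range of the data, the minimax rate is $\min\{1,1/(\sqrt n\,\tau(\tau+\varrho))\}$, where $\varrho$ bounds from below the distance of $\sigma$ from the functions of $g$. With a single regressor, uniformly consistent estimation is therefore possible if and only if $n\tau^4\to\infty$. For this case the exact local minimax risk as $\tau\to0$ is found under a tail condition on the errors. The upper bounds are attained by explicit estimators.

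## 1 Introduction

Let $Y$ be a real response and $X$ a regressor with values in $[0,1]^d$. A heteroscedastic transformation model states that an increasing function $h$ turns the conditional laws of $Y$ into a location-scale family. With the noise level $\tau$ made explicit, it reads
$$h(Y)=g(X)+\tau\sigma(X)\varepsilon. \tag{1.1}$$
The error $\varepsilon$ is independent of $X$, and $h$, $g$, $\sigma$ and the error law are unknown.

Parametric transformations go back to Box and Cox (1964). They were combined with nonparametric regression by Linton et al. (2008), and with heteroscedasticity by Neumeyer et al. (2016). For constant $\sigma$, nonparametric $\sqrt n$-consistent estimators of $h$ were given by Horowitz (1996), Chiappori et al. (2015) and Colling and Van Keilegom (2019). Friedman (2020) fitted (1.1) with a prescribed error law. Kloodt (2020a) identified the full model. Kloodt (2020b) obtained the rate $n^{-1/2}$ for $d=1$, on compact sets to the right of a singular point of the identifying equation. That result concerns a fixed distribution, and no lower bound seems to have been published.

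Here it is shown that the rate $n^{-1/2}$ cannot hold uniformly when the regression fits well, and the loss is determined. Suppose that $\tau$ is small and known, the components are sufficiently smooth, and $g$ increases in $x_1$. The following minimax rates hold whenever they tend to zero and $n\tau^2\to\infty$.

| Model | Rate |
|---|---|
| $\sigma$ constant | $n^{-1/2}$ |
| $\sigma$ unknown, $\varepsilon$ symmetric | $\tau^{-1}n^{-1/2}$ |
| $\sigma$ not affine in $g$ and at distance at least $\varrho\ge0$ from the functions of $g$ | $\tau^{-1}(\tau+\varrho)^{-1}n^{-1/2}$ |

For $d=1$ one has $\varrho=0$, and the last rate is $\tau^{-2}n^{-1/2}$. Its exact constant is obtained as well. The lower bounds come from infinitely differentiable examples, so more smoothness does not help.

Informally, $h'$ changes the conditional spread, $h''/h'$ changes the skewness by order $\tau$, and the third derivative changes the kurtosis by order $\tau^2$. An unknown $\sigma$ absorbs the first effect. If $\sigma$ is a function of $g$, an unknown error law absorbs the second along one curve of transformations, and only the third remains.

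Small-noise asymptotics for parametric transformations were used by Bickel and Doksum (1981), and Hinkley (1975) chose transformations from the asymmetry of quantiles. Efron (1982) studied transformed location-scale families and variance stabilisation at the population level. The plan of first estimating a one-parameter family of transformations and then the parameter is taken from Kloodt (2020b), although both steps are different here.

Section 2 constructs the estimators, Section 3 states the results and Section 4 gives an example. The appendices contain the assumptions and all proofs.

## 2 The Estimator

Let $(Y_i,X_i)$, $i\le n$, be independent observations from (1.1), normalised by $h(0)=0$ and $h(1)=1$. The box $M$, the cube $\mathcal X$, the intervals $U$ and $J^+$, and the tuning parameters are specified in Appendix A. Write $x=(x_1,x')$, $m=h^{-1}\circ g$, $q=F_\varepsilon^{-1}$ and $\kappa=h''/h'$. The conditional quantile function is
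$$Q(x,u)=h^{-1}\big(g(x)+\tau\sigma(x)q(u)\big).$$
Put $P=\partial_uQ/\tau$ and $S=\partial_u\log P$. Logarithmic differentiation of $h'(Q)P=\sigma q'$ gives
$$S+\tau P\,\kappa(Q)=q''/q'. \tag{2.1}$$
This equation is linear in $\kappa$, and its right side does not depend on $x$.

### 2.1 Estimation of $Q$

Using the first $n_0$ observations, regress a smoothly truncated version of $Y$ by least squares on the polynomials of degree at most $\nu$ in each variable. Call the fit $\tilde m$. For $i>n_0$ put $Z_i=(Y_i-\tilde m(X_i))/\tau$, and let
$$\hat G(z|x)=\frac{\sum_{i>n_0}\mathbf K_b(x-X_i)\,\mathcal K((z-Z_i)/b)}{\sum_{i>n_0}\mathbf K_b(x-X_i)}.$$
Here $\mathbf K_b$ is a product kernel with bandwidth $b$, and $\mathcal K$ is the integrated kernel. Let $\hat z(x,u)$ be the solution of $\hat G(z|x)=u$ of smallest modulus, and set $\hat Q=\tilde m+\tau\hat z$. A hat on a quantity derived from $Q$ means that $\hat Q$ is substituted.

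### 2.2 Estimation of $h$ up to One Parameter

Let $\xi=\xi(y,x',u)$ solve $Q(\xi,x',u)=y$. For a probability density $w(x',u)=w_1(x')w_0(u)$ define
$$\mathcal A\phi(y)=\iint w(x',u)\,\phi(\xi,x',u)\,dx'\,du,\qquad y\in J^+.$$
Applying $\mathcal A$ to (2.1) yields
$$\kappa=\frac{c_0-\mathcal AS}{\tau\mathcal AP},\qquad c_0=\int w_0\,\frac{q''}{q'}\,du.$$
With the notation $\mathcal H[\Lambda](y)=\int_0^ye^{\Lambda}\big/\int_0^1e^{\Lambda}$, define
$$\hat\kappa_c=\frac{c-\hat{\mathcal A}\hat S}{\tau\hat{\mathcal A}\hat P},\qquad \hat h_c=\mathcal H\Big[\int_0^{\cdot}\hat\kappa_c\Big].$$
For constant $\sigma$, the estimator $\check h=\mathcal H[-\hat{\mathcal A}\log\hat P]$ is used instead.

### 2.3 Estimation of $c_0$

Put $T=P/(\mathcal AP)(Q)$. Let $\hat\Omega$ be a weight on $M\times U$ with $\int_M\hat\Omega(x,u)\,dx=0$ for all $u$. Such a weight annihilates the right side of (2.1). Hence $\hat c$ is defined by $\iint\hat\Omega\,\{\hat S+\tau\hat P\hat\kappa_c(\hat Q)\}=0$, that is,
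$$\hat c=\frac{\iint\hat\Omega\,\{\hat T\cdot(\hat{\mathcal A}\hat S)(\hat Q)-\hat S\}}{\iint\hat\Omega\,\hat T},\qquad \hat h=\hat h_{\hat c}.$$
Write $\phi^\circ$ for $\phi$ minus its average over $x\in M$. Unless stated otherwise, $\hat\Omega=w_0\hat T^\circ$. If any step is undefined, the estimator is set to the identity.

## 3 Asymptotic Results

Let $\theta=(h,g,\sigma,f_X,f_\varepsilon)$, and let $\Theta$ be the class given by (A1)–(A5). Define
$$\rho(\theta)=\inf_\psi\|\sigma-\psi\circ g\|_{L^2(M)},\qquad \Theta_\varrho=\{\theta\in\Theta:\rho(\theta)\ge\varrho\},$$
where $\psi$ ranges over measurable functions. Both $\tau\in(0,\tau_0]$ and $\varrho\in[0,1]$ may depend on $n$, with $\varrho=0$ if $d=1$. The rates are
$$r_n=\frac1{\sqrt n\,\tau(\tau+\varrho)},\qquad \tilde r_n=\frac1{\sqrt n\,\tau}.$$
The supremum norm on $[0,1]$ is denoted by $\|\cdot\|$. All stochastic orders are uniform over the class in question. For a function $V$ put
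$$\Phi[V](y)=\int_0^yV\,dh-h(y)\int_0^1V\,dh.$$
This is the derivative of $\mathcal H[\log h'+tV]$ at $t=0$.

**Lemma 3.1.** *Assume (A1)–(A4) and let $V_\tau(y)=\int_0^y1/\mathcal AP$.*

*(i) If $\tilde r_n\to0$ and $\hat t=o_p(1)$, then*
$$\big\|\hat h_{c_0+\tau\hat t}-h-\hat t\,\Phi[V_\tau]\big\|=O_p(\tilde r_n+\hat t^2).$$

*(ii) If $\sigma$ is constant and $\tau\ge n^{-1/2}$, then $\|\check h-h\|=O_p(n^{-1/2})$.*

The proof is in Appendix C.2. By part (i), any loss beyond $\tilde r_n$ is due to the scalar $c_0$.

**Lemma 3.2.** *(i) If $r_n\to0$, then $\hat c-c_0=O_p(\tau r_n)$ on $\Theta_\varrho$.*

*(ii) Let $d=1$, $\tau\to0$ and $n\tau^4\to\infty$. Use the weight $\hat\Omega=a(x)\Omega_0(u)$, where $a\in C_c^\infty(\operatorname{int}M)$, $\int a=0$ and $\Omega_0\in C_c^3(\operatorname{int}U)$. Put $\psi=\sigma\circ g^{-1}$, $\mu_0=\int w_0q'$ and*
$$k=\Big(\Omega_0-\frac{w_0}{\mu_0}\int\Omega_0q'\Big)\circ F_\varepsilon,\qquad \beta=\int a\,\psi'(g)\,dx\int e\,k(e)\,de.$$
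*Let $\phi$ satisfy $\phi'=k''/f_\varepsilon$ and $\mathbb E\phi(\varepsilon)=0$. On any subset of $\Theta$ where $|\beta|$ is bounded away from zero,*
$$\frac{\tau}{\mu_0}(\hat c-c_0)=\frac1{n\beta}\sum_{i>n_0}\frac{a(X_i)}{f_X(X_i)}\phi(\varepsilon_i)+o_p(n^{-1/2}).$$

The proof is in Appendix C.3.

Suppose now that $\sigma=\psi\circ g$. The variance-stabilising transformation of $Y$ and the corresponding tilts of $h$ are
$$V(y)=\int_0^{h(y)}\frac{dz}{\psi(z)},\qquad h^{(t)}=\mathcal H[\log h'+tV].$$
Define
$$I=\frac{I_3}{36}\operatorname{Var}\psi'(g(X)),\qquad I_3=\min_{p\text{ monic cubic}}\int\frac{\{(pf_\varepsilon)'\}^2}{f_\varepsilon}. \tag{3.1}$$

**Lemma 3.3.** *Let $\theta_0\in\Theta$ satisfy (B1) and (B2), and let $\tau\to0$. For bounded $t$ and small $\tau$ there are models $\theta_{t,\tau}$ of the form (1.1), with transformation functions $h_{t,\tau}$, such that the following holds.*

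*(i) One has $\|h_{t,\tau}-h^{(t)}\|=O(|t|\tau)$, and $\operatorname{dist}(\theta_{t,\tau},\theta_0)\to0$ as $t\to0$, uniformly in $\tau$.*

*(ii) If $t_n$ is bounded and $\sqrt n\,\tau^2t_n\to z$, the log-likelihood ratio of $\theta_{t_n,\tau}$ against $\theta_0$ is $z\Delta_n-z^2I/2+o_p(1)$ under $\theta_0$. Here $\Delta_n$ does not depend on $(t_n)$ and converges in law to $N(0,I)$.*

The proof is in Appendix C.4. In particular, if $n\tau^4\to0$, these models are asymptotically indistinguishable from $\theta_0$ for every fixed $t$, however large.

The main results follow. Infima are taken over all estimators $\tilde h$.

**Theorem 3.4.** *(i) If $r_n\to0$, then $\|\hat h-h\|=O_p(r_n)$ on $\Theta_\varrho$.*

*(ii) If the constant $L$ in Appendix A is large enough, there is $C$ such that for all $n$, $\tau$ and $\varrho$*
$$\inf_{\tilde h}\sup_{\theta\in\Theta_\varrho}\mathbb P_\theta\big(\|\tilde h-h\|\ge\min(1,r_n)/C\big)\ge\tfrac14. \tag{3.2}$$

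**Theorem 3.5.** *Let $d=1$, $\tau\to0$ and $n\tau^4\to\infty$. Let $\theta_0\in\Theta$ satisfy (B1) and (B2), and evaluate $I$ and $\Phi[V]$ at $\theta_0$. For $z>0$ put*
$$\mathcal R_n(\eta)=\inf_{\tilde h}\sup_{\operatorname{dist}(\theta,\theta_0)<\eta}\mathbb P_\theta\big(\sqrt n\,\tau^2\|\tilde h-h\|>z\big).$$
*Then $I>0$ and, with $\mathcal N$ standard normal,*
$$\lim_{\eta\downarrow0}\liminf_n\mathcal R_n(\eta)=\lim_{\eta\downarrow0}\limsup_n\mathcal R_n(\eta)=\mathbb P\big(\|\Phi[V]\|\,|\mathcal N|>z\sqrt I\big).$$
*Moreover, weights as in Lemma 3.2(ii) can be chosen, depending on $\theta_0$ and with enlarged $M$, $U$, $J$ and $L$, such that under $\theta_0$*
$$\sqrt n\,\tau^2(\hat h-h)\rightsquigarrow\varsigma\,\mathcal N\,\Phi[V]\quad\text{in }C[0,1],$$
*with $\varsigma^2$ arbitrarily close to $1/I$.*

Thus the limiting error is a random multiple of a single function, although $h$ is modelled nonparametrically. The last theorem separates the costs of the unknown variance function and the unknown error law.

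**Theorem 3.6.** *Assume (A1)–(A4) with $L$ large enough.*

*(i) On the models with symmetric errors, $\|\hat h_0-h\|=O_p(\tilde r_n)$ if $\tilde r_n\to0$. The bound (3.2) holds for this class with $\tilde r_n$ in place of $r_n$, even if the errors are known to be standard normal.*

*(ii) On the models with constant $\sigma$, $\|\check h-h\|=O_p(n^{-1/2})$ if $\tau\ge n^{-1/2}$. The bound (3.2) holds for this class with $n^{-1/2}$ in place of $r_n$.*

The three theorems are proven in Appendix B.

## 4 An Example

For standard normal errors, the minimum in (3.1) is attained at the Hermite polynomial $e^3-3e$, and $I_3=24$.

Combine such errors with the design simulated by Kloodt (2020b), where $X$ is uniform on $[0,1]$, $g(x)=1+x$ and $\sigma(x)=(1+x)^2/2$. Affine renormalisation changes neither $I$ nor the increments of $V$. Here $\psi(z)=z^2/2$, so $I=1/18$, and $V$ increases by one over the range of $m$. The tilt with $t=1$ therefore multiplies the ratio of the slopes of $h$ at the two ends of this range by about $2.7$.

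By Lemma 3.3, if $n\tau^4\to\lambda$, detecting this change amounts asymptotically to testing $N(0,1)$ against $N(\sqrt{\lambda/18},1)$. At $\tau=0.1$ the regression function explains about 84% of the variance of $h(Y)$, and a shift of one standard deviation corresponds to $n=180{,}000$. This figure evaluates the limit formula and is not a finite-sample bound.

## 5 Conclusion

Under the stated assumptions, an unknown variance function costs a factor $\tau^{-1}$ in the estimation of $h$. If the variance is a function of the mean, an unknown error law costs a second such factor. The second loss is confined to exponential tilts of $h'$ by the variance-stabilising transformation.

The smoothness required for the upper bounds is large and has not been optimised. A data-driven choice of the weights in Theorem 3.5 and the finite-sample behaviour of the estimators remain open.

## A Assumptions

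### A.1 The Model Class

Put $l=8(d+4)$. Fix an integer $s\ge6(l+d)$, a constant $L>1$, a compact box $M\subset(0,1)^d$, a compact interval $U\subset(0,1)$ symmetric about $1/2$, and a compact interval $J\supseteq[0,1]$. The sets $M$ and $U$ have nonempty interior.

- **(A1)** $h(0)=0$, $h(1)=1$, $h'>0$ and $\|\log h'\|_{C^s(\mathbb R)}<L$.
- **(A2)** On $[0,1]^d$, the functions $f_X$, $g$ and $\sigma$ have $C^s$-norms below $L$, and $f_X,\sigma,\partial_1g>1/L$.
- **(A3)** $f_\varepsilon>0$, $\|f_\varepsilon\|_{C^s(\mathbb R)}<L$, $\mathbb E\varepsilon^2<L$, and $f_\varepsilon>1/L$ on $q(U)$.
- **(A4)** $m(M)\subset\operatorname{int}J$. For all $x'$, $m(0,x')<\min J-1/L$ and $m(1,x')>\max J+1/L$.
- **(A5)** $\inf_{a_0,a_1\in\mathbb R}\|\sigma-a_0-a_1g\|_{L^2(M)}>1/L$.

Condition (A5) plays the role of (M2) in Kloodt (2020b). The errors are not standardised, since standardising them changes neither $h$ nor the law of the data.

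The distance $\operatorname{dist}$ between two models is the sum of the $C^s$-distances of $\log h'$, $g$, $\sigma$, $f_X$ and $f_\varepsilon$, plus the absolute difference of the second error moments. The class $\Theta$ is open among normalised models with positive error density.

### A.2 Further Conditions for the Lower Bounds

- **(B1)** $\sigma=\psi\circ g$ for a positive $\psi\in C^\infty(\mathbb R)$.
- **(B2)** The density $f_\varepsilon$ and its first $s$ derivatives vanish at infinity, and $\int(1+|e|)^6(f_\varepsilon+f_\varepsilon'^2/f_\varepsilon)<\infty$.

### A.3 Tuning Parameters

Take $n_0=\lceil n^{3/4}\rceil$, $\nu=\lceil n^{1/(8(l+d))}\rceil$ and $b=n^{-1/(10(d+4))}$. The kernel is smooth, compactly supported and of order $l$. The truncation map $\operatorname{cut}$ is smooth, has a compactly supported derivative, and is the identity on $[-Le^L,Le^L]$. This interval contains the range of $m$.

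The densities $w_0$ and $w_1$ are smooth, with compact supports in $\operatorname{int}U$ and $(1/4,3/4)^{d-1}$. The density $w_0$ is symmetric about $1/2$, and $w_1$ is omitted if $d=1$.

Let $J^+$ be the closed $1/(2L)$-neighbourhood of $J$. For $u\in U$ one has $Q=m+O(\tau)$ in $C^s$. Hence there are $\tau_0\in(0,1]$ and a compact cube $\mathcal X\subset(0,1)^d$ containing $M\cup[1/4,3/4]^d$ with the following properties for $\tau\le\tau_0$:

- $\partial_1Q$ is bounded away from zero.
- On each $x_1$-segment of $\mathcal X\times U$, the range of $Q$ covers $J^+$ with a fixed margin.
- $J^+$ covers $Q(M\times U)$ with a fixed margin.

The value of $\tau_0$ is decreased once more in Appendix C.3. It depends only on the fixed quantities above. Constants $C$ never depend on $n$, $\tau$ or $\varrho$.

## B Proof of the Main Results

### B.1 A Family of Alternatives

Start from a model $\theta$ satisfying (A1)–(A4) and (B2), and write $f=f_\varepsilon$. Let $\Gamma$ be smooth, with $\Gamma$ and each of its derivatives bounded uniformly in $\tau$. For bounded $t$ put $H_t=\mathcal H[t\Gamma]$ and
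$$N_{t,x}(e)=\frac{H_t(g+\tau\sigma e)-H_t(g)}{\tau\sigma H_t'(g)},$$
with $g$ and $\sigma$ evaluated at $x$. Then
$$\log N_{t,x}'(e)=t\{\Gamma(g+\tau\sigma e)-\Gamma(g)\}. \tag{B.1}$$

Let $N_t$ be increasing, with $N_t(0)=0$ and $\|\log N_t'\|_{C^s}=O(|t|)$. Let $\alpha_0(x)$ and $\alpha_1(x)\ge-1/2$ be $O(|t|)$ in $C^s$. The alternative model keeps $f_X$ and has the components
$$H_t\circ h,\qquad H_t(g)+\tau\sigma H_t'(g)\alpha_0,\qquad \sigma H_t'(g)(1+\alpha_1),\qquad N_t(\varepsilon).$$
Its distance from $\theta$ tends to zero with $t$, uniformly in $\tau$. For the error density this follows from $|N_t^{-1}(e)-e|\le C|te|$ and the first part of (B2). For the other components it is immediate.

Under the alternative, the original residual $(h(Y)-g(X))/(\tau\sigma(X))$ has conditional density $f(\Psi_x)\Psi_x'$, where
$$\Psi_x=N_t^{-1}\Big(\frac{N_{t,x}-\alpha_0}{1+\alpha_1}\Big).$$

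**Lemma B.1.** *Suppose that, for a bounded $\eta\ne0$,*
$$|\alpha_0|+|\alpha_1|+|\log N_{t,x}'(e)-\log N_t'(e)|\le C|\eta|(1+|e|)^2. \tag{B.2}$$
*Then $\eta^{-1}\{\sqrt{f(\Psi_x)\Psi_x'}-\sqrt f\}$ is bounded in $L^2(\mathbb R)$, uniformly in $x$. If moreover $\eta\to0$ and $(\Psi_x-\mathrm{id})/\eta\to v_0$ in $C^1$ on compact sets, it converges in $L^2$ to $(v_0f)'/(2\sqrt f)$.*

**Proof.** One has
$$\begin{aligned}
N_t(\Psi_x)-N_t&=\frac{N_{t,x}-N_t-\alpha_0-\alpha_1N_t}{1+\alpha_1},\\
\log\Psi_x'&=\log N_{t,x}'-\log N_t'(\Psi_x)-\log(1+\alpha_1).
\end{aligned} \tag{B.3}$$
Thus $\log\Psi_x'$ and $\Psi_x(0)$ are bounded, and $v=(\Psi_x-\mathrm{id})/\eta$ satisfies $|v|+|v'|\le C(1+|e|)^3$.

Put $\Psi^\lambda=\mathrm{id}+\lambda\eta v$ and $\varphi=\sqrt f$. The function in the lemma is the integral over $\lambda\in[0,1]$ of
$$v\,\varphi'(\Psi^\lambda)\sqrt{(\Psi^\lambda)'}+\frac{v'\varphi(\Psi^\lambda)}{2\sqrt{(\Psi^\lambda)'}}.$$
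Since $1+|e|\asymp1+|\Psi^\lambda(e)|$, this is bounded in modulus by $C\,\Xi\circ\Psi^\lambda$, where $\Xi=(1+|\cdot|)^3(\varphi+|\varphi'|)$. By (B2), $\Xi\in L^2$. So the integrand is bounded in $L^2$ and has uniformly small tails. Under the additional hypothesis it converges locally uniformly to $v_0\varphi'+v_0'\varphi/2$. $\square$

### B.2 Proof of Theorems 3.4 and 3.6

Theorem 3.4(i) follows from Lemmas 3.1(i) and 3.2(i), because $\tilde r_n\le2r_n$. For symmetric errors, $q''/q'$ is odd about $1/2$, so $c_0=0$. Hence both upper bounds of Theorem 3.6 follow from Lemma 3.1.

For the lower bounds let $h$ be the identity, $X$ uniform and $\varepsilon$ standard normal. Let $g$ be a smooth function of $x_1$ with positive derivative, such that $g(M)\subset(0,1)$, $g(0)<\min J-1$ and $g(1)>\max J+1$. Put
$$\sigma=1+g^2+C_M\varrho\,x_2,$$
where the last term is absent for $d=1$. The function $x_2^\circ$ is orthogonal in $L^2(M)$ to all functions of $x_1$. So $C_M>0$ can be chosen to give $\rho(\theta)=2\varrho$, and (A5) holds uniformly in $\varrho$. For large $L$ these models form a compact subset of $\Theta$.

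Choose $\Gamma$ with $\Gamma'(z)=1/(1+z^2)$ on the range of $g$. Take $\alpha_0=\alpha_1=0$ and
$$\log N_t'(e)=\mathbb E\log N_{t,X}'(e). \tag{B.4}$$
For small $|t|$ the alternative lies in $\Theta$. It lies in $\Theta_\varrho$ because its value of $\rho$ is at least $2\varrho\inf H_t'$.

Since $\sigma\Gamma'(g)=1+O(\varrho)$, equation (B.1) gives
$$\log N_{t,x}'(e)=t\tau e+O\big(|t|\tau(\tau+\varrho)(1+|e|)^2\big).$$
The leading term does not depend on $x$, so (B.2) holds with $\eta=t\tau(\tau+\varrho)$. By Lemma B.1, the laws of the two samples have total variation distance at most $C\sqrt n|\eta|$.

Take $t$ to be a small multiple of $\min(1,r_n)$, so that this distance is at most $1/2$. As $\Gamma$ is not constant on $[0,1]$, one has $\|H_t-\mathrm{id}\|\ge|t|/C$. The two error probabilities of any test sum to at least $1/2$, and (3.2) follows.

For Theorem 3.6(i) take $\varrho=0$, $N_t=\mathrm{id}$ and $\alpha_0=\alpha_1=0$. The errors stay normal, and (B.2) holds with $\eta=t\tau$. For Theorem 3.6(ii) take $\sigma=1$, $N_t=\mathrm{id}$, $\alpha_0=0$ and $1+\alpha_1=1/H_t'(g)$. The scale stays constant, and (B.2) holds with $\eta=t$. The same two-point argument applies in both cases. $\square$

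### B.3 Proof of Theorem 3.5

Let $f$ be the error density of $\theta_0$. By (B2), the functions $\ell_j=-(e^jf)'/f$, $0\le j\le3$, are centred elements of $L^2(f)$. They are linearly independent, because $pf$ cannot be constant for a nonzero polynomial $p$ of degree at most three. Let $\ell_*$ be the residual of $\ell_3$ after projection on $\ell_0,\ell_1,\ell_2$. Then $I_3=\mathbb E\ell_*^2>0$, and (A5) gives $I>0$.

**Lower bound.** Let $y_*$ maximise $|\Phi[V]|$ on $[0,1]$, and put $t_n=v/(\sqrt n\,\tau^2)$. By Lemma 3.3, the models $\theta_{t_n,\tau}$ approach $\theta_0$ and are locally asymptotically normal in $v$, with information $I$. Moreover,
$$\sqrt n\,\tau^2\{h_{t_n,\tau}(y_*)-h(y_*)\}\to v\,\Phi[V](y_*).$$
By the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5), the limiting maximal risk for a bowl-shaped loss is at least the expected loss of $\Phi[V](y_*)\mathcal N/\sqrt I$. Apply this to the loss $1\{|\cdot|>z\}$.

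**Upper bound.** Since $d=1$, the sets $M$, $U$, $J$ and the constant $L$ can be enlarged so that $M$ and $U$ contain given compact subsets of $(0,1)$, while a neighbourhood of $\theta_0$ stays in the class. So any $a\in C_c^\infty(0,1)$ with $\int a=0$ and any $\Omega_0\in C_c^3(0,1)$ may be used, provided $\beta\ne0$ at $\theta_0$.

By (C.7) below, $V_\tau=V/\mu_0+O(\tau)$. Lemmas 3.1(i) and 3.2(ii) then give, uniformly near $\theta_0$,
$$\sqrt n\,\tau^2(\hat h-h)=\frac{\Phi[V]}{\sqrt n\,\beta}\sum_{i>n_0}\frac{a(X_i)}{f_X(X_i)}\phi(\varepsilon_i)+o_p(1).$$
The summands are uniformly bounded, so the central limit theorem holds uniformly. The variance of the scalar factor tends to
$$\varsigma^2=\frac{\int a^2/f_X}{(\int a\,\psi'(g))^2}\cdot\frac{\mathbb E\phi(\varepsilon)^2}{(\int ek)^2}.$$
Both $\varsigma^2$ and $\Phi[V]$ are continuous in $\theta$. It remains to bring $\varsigma^2$ close to $1/I$ at $\theta_0$.

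Let $a$ approach $f_X\{\psi'(g)-\mathbb E\psi'(g(X))\}$ in $L^2$. Then the first factor tends to $1/\operatorname{Var}\psi'(g(X))$.

For the second factor, centred functions $\phi$ with $\phi'\in C_c^\infty$ are dense among the centred elements of $L^2(f)$. A dense subspace meets a closed subspace of finite codimension densely. So such a $\phi$ can be taken close to $\ell_*$ and exactly orthogonal to $\ell_0,\ell_1,\ell_2$.

Define $k$ by integrating $\phi'f$ twice from $-\infty$. Then $\int e^jk''=\mathbb E[\phi\ell_j]$. The cases $j=0,1$ show that $k$ has compact support. The case $j=2$ gives $\int k=0$, and $j=3$ gives $6\int ek=\mathbb E[\phi\ell_*]$. The weight $\Omega_0=k\circ q$ therefore reproduces these $k$ and $\phi$ in Lemma 3.2(ii). The second factor equals $36\,\mathbb E\phi^2/(\mathbb E[\phi\ell_*])^2$, which tends to $36/I_3$. $\square$

## C Proof of the Auxiliary Lemmas

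### C.1 Preliminary Results

Throughout C.1–C.3, assume (A1)–(A4) and $n^{-1/2}\le\tau\le\tau_0$. Put $\delta=n^{-2/5}$. The functions $Q$, $P$, $q$, $\xi$ and $\mathcal AP$ have uniformly bounded derivatives of all orders used below, and $P$, $q'$ and $\mathcal AP$ are bounded away from zero. Extend $\mathcal AP$ beyond $J^+$ with the same properties.

Let $\phi$ be a function on $\mathcal X\times U$ that vanishes near the ends of $U$, extended by zero. Let $\Pi\phi$ be the density of the image of $\phi\,dx\,du$ under $Q$. Eliminating either $x_1$ or $u$ gives, on $J^+$,
$$\Pi\phi(y)=\iint\frac{\phi}{\partial_1Q}(\xi,x',u)\,dx'\,du=\frac1\tau\int\frac{\phi}{P}\big(x,F_{Y|X}(y|x)\big)\,dx. \tag{C.1}$$
By the first formula, $\Pi$ is bounded in the supremum norm and in $L^2$, uniformly in $\tau$. With $\mathcal D\phi=\partial_u(\phi/P)$, one has
$$\mathcal A\phi=\Pi(w\,\partial_1Q\,\phi),\qquad \Pi\mathcal D\phi=\tau(\Pi\phi)'. \tag{C.2}$$
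The second identity holds because $\iint\chi(Q)\mathcal D\phi=-\tau\iint\chi'(Q)\phi$ for every test function $\chi$.

**Lemma C.1.** *Put $\mathcal E=\{h(\hat Q)-h(Q)\}/(\tau\sigma)$ on $\mathcal X\times U$. Let $\omega$ be deterministic, possibly depending on $n$ and $\theta$.*

*(a) $\|(\hat Q-Q)/\tau\|_{C^3}+\|\mathcal E\|_{C^3}=O_p(\delta)$.*

*(b) $\iint\omega\mathcal E=O_p(\|\omega\|_2n^{-1/2})$. If $\omega$, extended by zero, is bounded in $C^1$, then*
$$\iint\omega\mathcal E=\frac1n\sum_{i>n_0}\int\frac{\omega(X_i,u)q'(u)}{f_X(X_i)}\big(u-1\{\varepsilon_i\le q(u)\}\big)\,du+o_p(n^{-1/2}).$$

*(c) If $\omega$ is bounded in $C^1$ and vanishes near the ends of $U$, then $\zeta=\Pi(\omega\mathcal E)$ satisfies*
$$\Big\|\int_0^\cdot\zeta\Big\|+\tau\|\zeta\|=O_p(n^{-1/2}).$$

**Proof.** *The pilot.* The function $(x,v)\mapsto\operatorname{cut}(h^{-1}(g(x)+v\sigma(x)))$ is locally constant for large $|v|$. Its $x$-derivatives up to order $s$ are therefore uniformly Lipschitz in $v$. Hence $\bar m=\mathbb E[\operatorname{cut}(Y)\mid X=\cdot\,]$ satisfies $\|\bar m-m\|_{C^s}\le C\tau$, and the conditional variance is at most $C\tau^2$.

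Jackson's theorem gives polynomials $\pi_\nu$ of degree at most $\nu$ with $\|\bar m-\pi_\nu\|_\infty\le C\nu^{-s}$. Markov's inequality gives $\|\pi\|_{C^l}\le C\nu^{2l}\|\pi\|_\infty$ for polynomials of this degree. Applied to the differences $\pi_{2^{j+1}\nu}-\pi_{2^j\nu}$, it yields $\|\bar m-\pi_\nu\|_{C^l}\le C\nu^{2l-s}$.

The squares of the orthonormal tensor Legendre polynomials sum to at most $(\nu+1)^{2d}$. So $\|\pi\|_\infty\le(\nu+1)^d\|\pi\|_2$, and the empirical Gram matrix has mean squared Frobenius error $O(\nu^{4d}/n_0)=o(1)$. The empirical and $L^2$ norms are thus equivalent on these polynomials with probability tending to one. The least squares projection gives
$$\|\tilde m-\pi_\nu\|_2=O_p\big(\nu^{-s}+\tau\sqrt{\nu^d/n_0}\big).$$
Consequently,
$$\|\tilde m-\bar m\|_{C^l}=O_p\big(\nu^{2l+d-s}+\tau\nu^{2l+2d}n^{-3/8}\big)=o_p(\tau).$$
From now on, condition on a pilot for which $a_*=(\tilde m-m)/\tau$ satisfies $\|a_*\|_{C^l}\le C$.

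*Part (a).* The conditional distribution function of $Z_i$ is
$$G(z|x)=F_\varepsilon\Big(\frac{z+a_*}{\sigma}\int_0^1h'\big(m+v\tau(z+a_*)\big)\,dv\Big).$$
It is bounded in $C^l$ for bounded $z$, uniformly in $\tau$. Its quantile $z_*=(Q-\tilde m)/\tau$ is bounded on $\mathcal X\times U$, and $\partial_zG=1/P$ at $z_*$.

After division by $n_1=n-n_0$, the numerator and denominator of $\hat G$ estimate $f_XG$ and $f_X$. Their biases are $O(b^l)=O(\delta^2)$, and $O(b^{l-3})$ in $C^3$. Hoeffding's inequality on a polynomially fine grid bounds their random parts in $C^3$ by $O_p(b^{-d-3}\sqrt{\log n/n})$. Hence $\|\hat G-G\|_{C^3}=O_p(\delta)$ for $x\in\mathcal X$ and bounded $z$.

The function $G$ is monotone in $z$, with slope bounded below near $z_*$. So, with probability tending to one, $\hat G=u$ has exactly one root in a fixed large interval around zero. Implicit differentiation gives $\|\hat z-z_*\|_{C^3}=O_p(\delta)$, and (a) follows.

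*Linearisation.* A Taylor expansion gives $\hat z-z_*=P\{u-\hat G(z_*|x)\}+O_p(\delta^2)$. Since $h'(Q)P=\sigma q'$, it follows that, uniformly on $\mathcal X\times U$,
$$\mathcal E=\frac1{n_1}\sum_{i>n_0}(B_i-\mathbb EB_i)+O_p(\delta^2),$$
where
$$B_i(x,u)=\frac{q'(u)}{f_X(x)}\mathbf K_b(x-X_i)\Big\{u-\mathcal K\Big(\frac{z_*(x,u)-Z_i}{b}\Big)\Big\}.$$
The remainder is negligible in (b) and (c), because $\delta^2=o(n^{-1/2})$.

*Part (b).* Young's inequality gives $\mathbb E(\iint\omega B_i)^2\le C\|\omega\|_2^2$, which proves the first claim. For $|x-X_i|\le Cb$, the integrated kernel in $B_i$ equals $1\{\varepsilon_i\le q(u)\}$ outside a set of $u$ of measure $O(b)$. So for $\omega$ bounded in $C^1$, the integral $\iint\omega B_i$ differs by $O(b)$ from the stated summand, which is centred. The centred averages then differ by $O_p(bn^{-1/2})$.

*Part (c).* The function $\int_0^\cdot\Pi(\omega B_i)$ has supremum and total variation at most $\iint|\omega B_i|\le C$. Since $z_*$ is monotone in $u$, the function $u\mapsto(\omega B_i/P)(x,u)$ has total variation at most $C|\mathbf K_b(x-X_i)|$. By the second formula in (C.1), $\tau\Pi(\omega B_i)$ also has bounded supremum and total variation.

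Centred averages of independent, identically distributed random functions of this kind have expected supremum $O(n^{-1/2})$. Indeed, splitting into monotone parts reduces the claim to random distribution functions. Draw one point from each of them, and apply Jensen's inequality and the Dvoretzky–Kiefer–Wolfowitz inequality. $\square$

### C.2 Proof of Lemma 3.1

Differentiating $h(\hat Q)=g+\tau\sigma(q+\mathcal E)$ gives
$$h'(\hat Q)\hat P=\sigma(q'+\partial_u\mathcal E). \tag{C.3}$$
Therefore
$$\hat R:=\hat S+\tau\hat P\kappa(\hat Q)-q''/q'=\partial_u\log(1+\partial_u\mathcal E/q').$$
Put $R=\partial_u(\partial_u\mathcal E/q')$ and
$$W=\tau(\hat\kappa_{c_0}-\kappa)=-\hat{\mathcal A}\hat R/\hat{\mathcal A}\hat P.$$
By Lemma C.1(a), the functions $\hat\xi-\xi$, $\hat R$ and $W$ are $O_p(\delta)$ in $C^1$. Moreover, uniformly,
$$\hat R=R+O_p(\delta^2),\qquad W=-\mathcal AR/\mathcal AP+O_p(\delta^2). \tag{C.4}$$

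By (C.2), $-\mathcal AR/\mathcal AP=\Pi(\omega R)$ with $\omega=-w\,\partial_1Q/(\mathcal AP)(Q)$. Matching coefficients from the highest derivative downwards gives
$$\omega R=\sum_{j=0}^2\mathcal D^j(\omega_j\mathcal E),$$
where the $\omega_j$ satisfy the conditions of Lemma C.1(c). With $\zeta_j=\Pi(\omega_j\mathcal E)$, equation (C.2) yields
$$W=\zeta_0+\tau\zeta_1'+\tau^2\zeta_2''+O_p(\delta^2).$$

By Lemma C.1(c), $W/\tau$ has a primitive $\Lambda=\tau\zeta_2'+O_p(\tilde r_n)$ on $[0,1]$. Here $\tau\zeta_2'=\Pi\mathcal D(\omega_2\mathcal E)=O_p(\delta)$, while $\tau\zeta_2=O_p(n^{-1/2})$. With one integration by parts for the second bound,
$$\|\Lambda\|=O_p(\delta+\tilde r_n),\qquad \Big\|\int_0^\cdot\Lambda\,dh\Big\|=O_p(\tilde r_n).$$
Finally,
$$\hat h_{c_0+\tau\hat t}=\mathcal H[\log h'+\Lambda+\hat t\hat V_\tau],\qquad \hat V_\tau=V_\tau+O_p(\delta).$$
Expanding the exponential proves (i), since $\delta^2\le\tilde r_n$.

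For constant $\sigma$, equation (C.3) gives
$$-\hat{\mathcal A}\log\hat P=\log h'+\text{const}-\mathcal A(\partial_u\mathcal E/q')+O_p(\delta^2).$$
The term $\mathcal A(\partial_u\mathcal E/q')$ is $O_p(\delta)$. By the same matching of coefficients it has the form $\zeta_0+\tau\zeta_1'$, so its primitive is $O_p(n^{-1/2})$. Expanding the exponential proves (ii). $\square$

### C.3 Proof of Lemma 3.2

**A common expansion.** On $M\times U$, let $\Omega=w_0T^\circ$ in case (i) and $\Omega=a\Omega_0$ in case (ii). Then $\hat T-T$ and $\hat\Omega-\Omega$ are uniformly $O_p(\delta)$. The definition of $\hat c$, together with (C.4) and (C.2), gives
$$(\hat c-c_0)\iint\hat\Omega\hat T=-\iint\hat\Omega\,\{\hat R+\hat PW(\hat Q)\}=-\iint\Omega^*R+O_p(\delta^2), \tag{C.5}$$
where
$$\Omega^*=\Omega-w\,\partial_1Q\cdot\{\Pi(\Omega T)\}(Q).$$
By (C.2), $\partial_u\{(\Pi\phi)(Q)\}=P\cdot(\Pi\mathcal D\phi)(Q)$. Also, $\|(\Pi\phi)(Q)\|_2\le C\|\phi\|_2$ for $\phi$ supported in $M\times U$. Two integrations by parts and Lemma C.1(b) thus give
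$$\iint\Omega^*R=\iint\partial_u\Big(\frac{\partial_u\Omega^*}{q'}\Big)\mathcal E=O_p\Big(n^{-1/2}\max_{j\le2}\|\partial_u^j\Omega\|_2\Big). \tag{C.6}$$

**Proof of (i).** The main point is a lower bound for $\Sigma^2=\iint w_0(T^\circ)^2$. Define $\gamma$ by $\gamma\circ h=1/(h'\mathcal AP)$. It has bounded derivatives and is bounded away from zero. With $A_0=\sigma\gamma(g)$ and $A_1=\sigma^2\gamma'(g)$,
$$T=q'\sigma\,\gamma(g+\tau\sigma q)=q'(A_0+\tau qA_1)+O(\tau^2).$$
Put $d_j=\|A_j^\circ\|_{L^2(M)}$. Since $q$ is bounded and $q'\ge1/L$, the Gram matrix of $q'$ and $qq'$ in $L^2(w_0)$ is uniformly positive definite. Hence
$$\Sigma\ge(d_0+\tau d_1)/C-C\tau^2.$$

Let $\bar A_j$ be the average of $A_j$ over $M$, and put $\psi_*=\bar A_0/\gamma$. Then $\sigma-\psi_*(g)=A_0^\circ/\gamma(g)$, so $\rho(\theta)\le Cd_0$.

Further, $\psi_*'(g)=-\bar A_0A_1/A_0^2$ is within $C(d_0+d_1)$ of the constant $a_1=-\bar A_1/\bar A_0$ in $L^2(M)$. The gradient of $\psi_*(g)-a_1g$ is $(\psi_*'(g)-a_1)\nabla g$. By the Poincaré inequality on $M$, the function $\psi_*(g)$, and hence $\sigma$, is within $C(d_0+d_1)$ of an affine function of $g$. Assumption (A5) now forces $d_0+d_1\ge1/C$.

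For sufficiently small $\tau_0$ it follows that
$$\Sigma\ge(d_0+\tau)/C\ge(\varrho+\tau)/C'.$$
Also, $T-q'A_0$ and its first two $u$-derivatives are $O(\tau)$. Thus $\|\partial_u^j\Omega\|_2\le C(d_0+\tau)\le C'\Sigma$ for $j\le2$.

Since $r_n\to0$, eventually $\Sigma\ge n^{-1/4}$. So $\delta=o(\Sigma)$ and $\delta^2=o(\Sigma n^{-1/2})$. As $\iint\hat\Omega\hat T=(\Sigma+O_p(\delta))^2$, equations (C.5) and (C.6) give
$$\hat c-c_0=O_p\big(1/(\Sigma\sqrt n)\big)=O_p(\tau r_n).$$

**Proof of (ii).** For $z=h(y)$ one has $1/\gamma(z)=\int w_0q'\sigma(\xi)\,du$ and $g(\xi)=z-\tau\sigma(\xi)q$. With $\mu_1=\int w_0qq'$, a Taylor expansion gives
$$1/\gamma(z)=\psi(z)\{\mu_0-\tau\mu_1\psi'(z)\}+O(\tau^2). \tag{C.7}$$
Therefore
$$T=\frac{q'}{\mu_0}\Big\{1-\tau\psi'(g)\Big(q-\frac{\mu_1}{\mu_0}\Big)\Big\}+O(\tau^2).$$
Since $\int a=0$ and $\delta=o(\tau)$, it follows that
$$\iint\Omega\hat T=-\tau\beta/\mu_0+o_p(\tau).$$

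By the first formula in (C.1), $\Pi(\Omega T)$ is bounded in $C^2$, and
$$\partial_1Q\cdot\{\Pi(\Omega T)\}(Q)=\frac{a}{\mu_0}\int\Omega_0q'+O(\tau).$$
The first two $u$-derivatives of the left side are $O(\tau)$. Hence $\Omega^*=a\,k(q)+O(\tau)$, together with two $u$-derivatives. The weight of $\mathcal E$ in (C.6) is thus $a\,k''(q)q'+O(\tau)$.

Apply Lemma C.1(b) and substitute $e=q(u)$. The $i$-th summand becomes
$$\frac{a(X_i)}{f_X(X_i)}\int\phi'(e)\big(F_\varepsilon(e)-1\{\varepsilon_i\le e\}\big)\,de=\frac{a(X_i)}{f_X(X_i)}\phi(\varepsilon_i).$$
Inserting both expansions into (C.5) completes the proof. $\square$

### C.4 Proof of Lemma 3.3

Let $p(e)=e^3+p_2e^2+p_1e+p_0$ attain the minimum in (3.1), and put $\chi=\psi'-\mathbb E\psi'(g(X))$. Use the construction of Appendix B.1, with $N_t$ from (B.4), $\Gamma(0)=0$ and
$$\Gamma'=\frac{1-\tau p_2\chi/3}{\psi},\qquad \alpha_j=\frac{t\tau^2p_j\,\chi(g)}6\quad(j=0,1).$$
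Here $\Gamma'$ is multiplied by a fixed smooth cutoff that equals one near the range of $g$. Since $\Gamma\circ h=V+O(\tau)$ on $[0,1]$, part (i) follows.

By (B.1), locally uniformly in $e$,
$$\log N_{t,x}'(e)=t\tau e-t\tau^2\Big\{\frac{p_2\chi(g)}3e+\frac{\psi'(g)}2e^2\Big\}+O(|t|\tau^3).$$
Subtracting the expectation over $X$ gives
$$\log N_{t,x}'(e)-\log N_t'(e)=-\frac{t\tau^2\chi(g)}6\{p'(e)-p_1\}+O(|t|\tau^3).$$
Stopping the Taylor expansion one order earlier proves (B.2) on all of $\mathbb R$, with $\eta=t\tau^2$.

Moreover, $N_t\to\mathrm{id}$ in $C^2$ on compact sets. So (B.3) shows that
$$(\Psi_x-\mathrm{id})/\eta\to-\chi(g(x))\,p/6$$
in $C^1$ on compact sets.

Express the observations through $X$ and the residual of $\theta_0$. Their density under $\theta_0$ is $f_0=f_Xf_\varepsilon$, which does not depend on $n$. Let $f_n$ be their density under $\theta_{t_n,\tau}$. Lemma B.1 and dominated convergence in $x$ give
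$$\sqrt n\big(\sqrt{f_n}-\sqrt{f_0}\big)\to\frac z2\,\dot\ell\sqrt{f_0}\quad\text{in }L^2,\qquad \dot\ell(x,e)=-\frac{\chi(g(x))}6\,\frac{(pf_\varepsilon)'(e)}{f_\varepsilon(e)}.$$
By Lemma 3.10.11 of van der Vaart and Wellner (1996), this convergence implies that the log-likelihood ratio equals
$$\frac z{\sqrt n}\sum_{i=1}^n\dot\ell(X_i,\varepsilon_i)-\frac{z^2}2\mathbb E\dot\ell^2+o_p(1).$$
Since $\mathbb E\dot\ell=0$ and $\mathbb E\dot\ell^2=I$, part (ii) follows. $\square$
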